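# Deterministic Approximation for Directed Cut Problems Below $n^{1/3}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give deterministic polynomial-time $\tilde O(n^{15/47})$-approximation algorithms for directed multicut and directed sparsest cut in $n$-vertex graphs with arbitrary positive edge weights. Here $15/47=0.3191\ldots$. The best previous ratio, $n^{1/3+o(1)}$, required randomization, and the best deterministic ratio known to us was $O(n^{1/2})$. The multicut algorithm rounds the standard LP, so the directed flow-cut gap is also $\tilde O(n^{15/47})$. Some pairs are cut one at a time. The others share a single cut, built from a multiplicative cascade along a topological order and then derandomized.

## 1. INTRODUCTION

Cut problems with many source-sink pairs are well understood in undirected graphs. By the work of Leighton and Rao [13] and of Garg, Vazirani and Yannakakis [7], the minimum multicut is within a logarithmic factor of the maximum multicommodity flow. Directed graphs behave differently. Chuzhoy and Khanna [5] showed that this ratio, the *flow-cut gap*, can be $\tilde\Omega(n^{1/7})$.

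Upper bounds have come from LP rounding. Cheriyan, Karloff and Rabani [4] obtained ratio $O(\sqrt{n\log n})$ for directed multicut. Gupta [8] reached $O(\sqrt n)$ with a deterministic algorithm, and Hajiaghayi and Räcke [10] matched this for sparsest cut. Agarwal, Alon and Charikar [1] improved the ratio to $\tilde O(n^{11/23})$. Recently Bodwin and Samborska [3] obtained $n^{1/3+o(1)}$. Both improvements process the pairs in random order and make random cuts.

We improve on [1] and [3] in two ways: the exponent drops to $15/47$, and the algorithm is deterministic. For general weights, we know of no earlier deterministic algorithm with exponent below $1/2$. The hidden constants and powers of $\log n$ are very large.

Several ingredients come from earlier work. Lemma 4.2 is a form of Gupta's disjointness argument. Separating first the vertex pairs that lie between many source-sink pairs is an idea of [3], as is a reduction from edges to vertices with logarithmic loss. The passage to acyclic graphs follows the hierarchical decompositions of [2, 6, 9]. Multiplicative cascades go back to Mandelbrot (see [11]), and we derandomize by conditional expectations [14]. The new steps are the structure of Section 4 and the cascade inequality of Section 6.

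## 2. PRELIMINARIES

An instance of *directed multicut* consists of an $n$-vertex digraph, positive rational edge weights $w_e$, and pairs $(s_i,t_i)$ of distinct vertices. We seek a lightest edge set that meets every $s_i$-$t_i$ path. The standard relaxation is
$$\min\sum_e w_el_e\quad\text{subject to}\quad \sum_{e\in p}l_e\ge1\ \text{ for every $s_i$-$t_i$ path }p,\qquad l\ge 0 .$$
It is solvable in polynomial time, and its value $OPT_{LP}$ equals the maximum multicommodity flow. The notation $\tilde O$ hides powers of $\log n$.

### 2.1 Definitions

We mostly work with positive *vertex* lengths $\ell(v)$. The length of a path counts all its vertices, including both ends, and $d(u,v)$ is the corresponding distance. We write $u\to v$, and call $u$ an *ancestor* of $v$, if there is a path from $u$ to $v$. This includes $u=v$.

**Definition 2.1.** An *$r$-cut* is a vertex set meeting every path whose ends $u,v$ satisfy $d(u,v)\ge r$. A *network* $H$ is an acyclic digraph with vertex lengths, in which deleting $v$ costs $1/\ell(v)$. Its number of vertices is $|H|$. Its *reach* is the largest number of ancestors of a vertex.

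### 2.2 Levels

Fix a source $s$. Put $f(v)=d(s,v)$ and $J(v)=(f(v)-\ell(v),f(v)]$. We use two facts.

* **(L1)** $f(v)\le f(u)-\ell(u)+d(u,v)$. If $uv$ is an arc, then $f(v)-\ell(v)\le f(u)$.
* **(L2)** If a path starts at a vertex with $f<z$ and ends at one with $f\ge z$, then some vertex $v$ other than its first has $z\in J(v)$. Take the first vertex with $f\ge z$.

### 2.3 Reduction to Networks

We use a theorem of Klein, Plotkin, Rao and Tardos [12]. Suppose edges have weights $w$ and lengths $l$, and we are given vertex pairs of round-trip distance at least $\Delta$. Then one can find, deterministically and in polynomial time, edges of total weight $O(\log^2n)\sum w_el_e/\Delta$ whose removal leaves no given pair in one strong component.

Splitting vertices into edges gives a version for vertex costs $c$ and lengths $\ell$. It finds a set $S$ of cost $O(\log^2 n)\sum c(v)\ell(v)/\Delta$ such that $d(u,v)\le\Delta$ whenever $u,v$ lie in one strong component after deleting $S$. Vertices longer than $\Delta$ are put in $S$, so this includes $u=v$. We call $\sum c(v)\ell(v)$ the *volume*.

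**Lemma 2.2.** *Let $l$ be a feasible LP solution of value $L$. One can deterministically construct a network $H$ with $|H|=O(n\log n)$, such that any $\frac14$-cut of $H$ of cost $\rho|H|$ yields a multicut of weight $\tilde O((1+\rho)L)$.*

*Proof.* **Edges to vertices.** Assume $l_e\le1$. Call $e$ *long* if $l_e>1/(2n)$, and round long lengths up to powers of two. A *bundle* consists of all long edges with a given tail and rounded length.

Let $G^\circ$ have the bundles as vertices, each with that length and with its total weight as cost. Join one bundle to another if the head of some edge of the first reaches the tail of the second without using long edges. Then $G^\circ$ has $O(n\log n)$ vertices and volume at most $2L$.

The long edges of a simple $s_i$-$t_i$ path have total length at least $1/2$, and their bundles form a path in $G^\circ$. Any path of $G^\circ$ with the same ends gives an $s_i$-$t_i$ walk with one long edge from each of its bundles. That walk contains a simple path, so the two ends are at distance at least $1/2$. It therefore suffices to find a $\frac12$-cut of $G^\circ$.

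**Removing cycles.** Put $j^*=\lceil\log_22n\rceil$. For $0\le j<j^*$, let $S_j$ be the set given by [12] for $G^\circ$ and $\Delta=2^{-j}$. Let $S_{j^*}=V(G^\circ)$. Each $S_j$ costs $\tilde O(2^jL)$. Add $S_0$ to the solution, and put $G^\circ_j=G^\circ-(S_0\cup\dots\cup S_{j-1})$.

For $v\notin S_0$, let $j$ be least with $v\in S_j$, and set $\ell'(v)=2^{1-j}$. Distances in $G^\circ$ between vertices of the strong component of $v$ in $G^\circ_j$ are at most $\ell'(v)$. The volume under $\ell'$ is $\tilde O(L)$.

Order the strong components of $G_1^\circ$ topologically. Inside a component of $G^\circ_j$, list its vertices of $S_j$ first. Then list the components of $G^\circ_{j+1}$ inside it, topologically and recursively. Form an acyclic graph with lengths $\ell'$ and an arc $uv$ whenever $u$ precedes $v$ and $d_{G^\circ}(u,v)\le\ell'(u)+\ell'(v)$.

Take a path of $G_1^\circ$ whose ends are at distance at least $1/2$ in $G^\circ$. Break it into segments according to strong components. If a segment in a component of $G^\circ_j$ meets $S_j$, represent it by one such vertex. Otherwise break it further in $G^\circ_{j+1}$. The representatives form a path in the acyclic graph.

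If $v_1,\dots,v_p$ is any path of that graph from the first representative to the last, the triangle inequality gives $1/2\le2\sum_i\ell'(v_i)$. So a $\frac14$-cut of the acyclic graph suffices.

**Normalizing costs.** Scale costs so that the volume equals the number of vertices. Replace each $v$ by a path of $p=\lceil c(v)\ell'(v)\rceil$ vertices of length $\ell'(v)/p$. This at most doubles the number of vertices. Each new vertex costs $p/\ell'(v)\ge c(v)$, and we delete $v$ if any of them is deleted. Undoing the scaling gives the claim. ∎

## 3. THE MULTI-CUT ALGORITHM

From now on, until Section 7, $n$ bounds the number of vertices of the network. Fix
$$\kappa=\tfrac{15}{47},\qquad h=94000,\qquad K=64003,\qquad \Delta_j=(j+1)(11K+2).$$
Let $\Gamma=(2+\log n)^c$, for a large constant $c$ chosen in Section 5.4. For a network of reach $N>\Gamma$, let $P$ be the least power of two with $P^h\ge N$. Put
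$$\gamma=P^{h\kappa-1}=P^{29999},\qquad\text{so that}\qquad P^K=P^{h+2}/\gamma .$$

### 3.1 Classes of Demands

Let $G$ be a network with reach at most $P^h$ and all lengths at most 1.

**Definition 3.1.** A pair $(s,t)$ is a *demand of class $j$* if $\Delta_j<d(s,t)<\infty$ and
$$|\{v: v\to t,\ d(s,v)\le\Delta_j\}|\le P^j .$$
For $j\ge1$, it *splits* the pair $(a,u)$ if $d(s,a)\le\Delta_{j-1}$, $\ d(s,u)\ge\Delta_{j-1}+1$ and $u\to t$.

There are no demands of class 0, as the first two vertices of a shortest path show. Every connected pair at distance more than $\Delta_h$ is of class $h$. Deleting vertices keeps a demand in its class for as long as it stays connected.

For $z\in(\Delta_{j-1},\Delta_{j-1}+1]$, consider the set $\{v:v\to t,\ z\in J(v)\}$. By (L2), it separates every pair that $(s,t)$ splits. All its vertices have $f(v)\le\Delta_j$, so its average cost over $z$ is at most $P^j$. The cheapest of these sets is the *level cut* of the demand.

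### 3.2 Slots, Cells and Precisions

Each round of the algorithm builds subgraphs $G_2\subseteq G_1\subseteq G$. Let $\tau(v)$ be the number of ancestors of $v$ in $G_1$. For $1\le k\le K$, the *stage $k$ slot* of $v$ is $\lceil\tau(v)/P^{h-k}\rceil$. Slots never decrease along a path.

If $u\to v$ in $G_1$ and they share a stage $k$ slot, then fewer than $P^{h-k}$ ancestors of $v$ fail to be ancestors of $u$. Taking $u$ to be a minimal ancestor of $v$ in that slot shows that $v$ has at most $P^{h-k}$ ancestors in its own slot.

The only *cell* of stage 0 is $V(G_2)$. Divide each cell of stage $k-1$ into *slices* according to stage $k$ slots. For $v$ in a slice $S$, let $U(v)$ be its set of ancestors in $G_2[S]$. Group the vertices of $S$ by the least power of two $\nu\ge|U(v)|$. Each group is a cell $C$ of stage $k$, with *label* $\nu(C)$. The network $G_2[C]$ has reach at most $\nu(C)\le P^{h-1}$.

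Order the children of a cell by slot, and then by label. Paths inside the parent respect this order. Each cell has at most $2^b$ children, where $2^b$ is the least power of two that is at least $P(1+h\log_2P)$.

Join each cell to its children by an ordered tree of depth exactly $b$, in which every internal node has one or two children. The result is a single tree, with the stage $k$ cells at depth $bk$. For such a cell $C$ with $k\geq 1$, put
$$M_k=2^{bk}=\tilde O(P^k),\qquad \Lambda_k=P^{K-k+1},\qquad \delta(C)=\max\{\nu(C)/\Lambda_k,\ 1/M_k\}.$$
Let $\gamma_C$ be the least power of two that is at least $\nu(C)^\kappa$, and put $p_C(y)=y^3\Lambda_k^2/\gamma_C^2$.

**The cascade.** Give each internal node an independent *multiplier* $\xi$ with
$$\Pr[\xi=10^i]=9\cdot10^{-i-1},\qquad i=0,1,2,\dots\tag{1}$$
The *weight* $\omega_C$ is the product of the multipliers strictly above $C$. Draw $\eta_C$ uniformly and independently from $(0,1)$. The *precision* $Y_C$ is the least $y\in\{\delta(C),2\delta(C),4\delta(C),\dots\}$ with
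$$\omega_C\,p_C(2y)\ge\eta_C.\tag{2}$$
The algorithm uses one outcome of this experiment, found deterministically in Lemma 5.5.

### 3.3 The Algorithm

**Algorithm** *Cut*$(H,r)$

1. Let $N$ be the reach of $H$. If $N\le\Gamma$, return the vertices of length at least $r/N$.
2. Scale the lengths so that $r=\Delta_h+1$. Delete the vertices of length more than 1, leaving $G$.
3. Return these vertices together with *Class*$(G,h)$.

**Procedure** *Class*$(G,j)$

Let $\mathcal D$ be the set of class $j$ demands of $G$. While $\mathcal D\neq\emptyset$, perform the following *round*. At the end, return all deleted vertices.

1. Put $m=|\mathcal D|P^j/(\gamma|G|)$. Call a pair *popular* if more than $m$ demands of $\mathcal D$ split it. Greedily choose demands that together split every popular pair. Delete their level cuts, leaving $G_1$.
2. Compute $X=$ *Class*$(G_1,j-1)$.
3. Compute the slots of $G_1$. For each stage 1 slot, with vertex set $S$, delete *Cut*$(G_1[S],1)$. This leaves $G_2$.
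4. Build the cells and choose their precisions by Lemma 5.5. For each cell $C$ of positive stage, add to $X$ the set *Cut*$(G_2[C],Y_C)$ and the vertices of $C$ longer than $Y_C/\gamma_C$.
5. Replace $G$ by $G_2-X$. Drop from $\mathcal D$ the demands that are no longer connected.

**Theorem 3.2.** *For a network $H$ of reach $N$ with at most $n$ vertices, and any $r>0$, Cut$(H,r)$ runs in deterministic polynomial time and returns an $r$-cut of cost at most $\Gamma N^\kappa|H|/r$.*

Together with Lemma 2.2, this gives the main result.

**Theorem 3.3.** *A deterministic polynomial-time algorithm rounds any feasible solution $l$ of the directed multicut LP on an $n$-vertex graph to a multicut of weight $\tilde O(n^{15/47})\sum_ew_el_e$. In particular, it finds a multicut of weight $\tilde O(n^{15/47})\,OPT_{LP}$.*

We prove Theorem 3.2 by induction on $N$. Sections 4 and 5 analyze one round, assuming that the recursive calls are correct. Throughout, $G$ and $\mathcal D$ refer to the start of the round.

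## 4. ANALYZING ZONES

### 4.1 Key Ideas

After step 1, no connected pair is split by many demands. So few demands can enter the graph between two vertices of the same slot. We deduce that a typical demand lies in cells of which it occupies a substantial part. It cannot both have many vertices and need fine cells to achieve this.

Such a demand has few vertices at a typical level. Step 4 limits the progress that a path can make inside each cell. The cascade correlates these limits so that they block the whole demand with constant probability. This cut is paid for once, however many demands it serves.

### 4.2 Structural Definitions

Write $\Delta'=\Delta_{j-1}$ and $\lambda=P^{j-1}$. For a demand $(s,t)\in\mathcal D$, define $f$ and $J$ using distances in $G$, and put
$$A(v)=\{a: a\to v\text{ in }G_1,\ f(a)\le\Delta'\}.$$

**Definition 4.1.** For $0\le k\le K$, the *zone* $Z_k$ of the demand consists of the vertices $v$ of $G_2$ such that
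$$v\to t\text{ in }G,\qquad f(v)\ge\Delta'+1+k,\qquad |A(v)|\ge\frac{(k+1)\lambda}{K+1}.$$

The zones decrease with $k$. We write $Z=Z_K$.

**Lemma 4.2 (Disjointness Lemma).** *Put $\beta_k=m(K+1)P^{h-k}/\lambda$.*

*(a) Each vertex lies in $Z_0$ for at most $\beta_0$ demands.*

*(b) Suppose that $u\to v$ in $G_2$ and that $u,v$ share a stage $k$ slot. Then at most $\beta_k$ demands have $v\in Z_k$ and $u\notin Z_{k-1}$.*

*Proof.* If $v\in Z_0$ and $a\in A(v)$, the demand splits $(a,v)$. This pair is connected in $G_1$, so it is not popular. Hence, for fixed $v$ and $a$, this happens for at most $m$ demands. Part (a) follows because $v$ has at most $P^h$ ancestors.

For (b), a path from $u$ to $v$ in $G_2$ stays in one stage 1 slot. Step 3 therefore ensures $d_G(u,v)<1$. If $v\in Z_k$, then $u\to t$, and (L1) gives $f(u)\ge\Delta'+k$. So $u\notin Z_{k-1}$ forces $|A(u)|<k\lambda/(K+1)$, and thus $|A(v)\setminus A(u)|>\lambda/(K+1)$.

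The vertices of $A(v)\setminus A(u)$ are ancestors of $v$ but not of $u$ in $G_1$. There are fewer than $P^{h-k}$ such vertices, and each is counted for at most $m$ demands. ∎

**Definition 4.3.** Fix a demand. A stage $k$ cell $C$ in a slice $S$ is *full* if $|Z_{k-1}\cap S|\ge\nu(C)/4$. The stage 0 cell is *open*. A child of an open cell is *terminal* if it is full, and is *open* otherwise.

Let $V_k$ be the number of vertices of $Z_k$ in open cells of stage $k$. The demand is *good* if $V_k<P^{K-k}$ for every $0\le k\le K$.

**Lemma 4.4.** *At least half of the demands are good. For a good demand:*

*(a) the terminal cells are disjoint and cover $Z$;*

*(b) the terminal cells of stage $k$ contain at most $\Lambda_k$ vertices of $Z$;*

*(c) the sum of $\delta(C)$ over all terminal cells is at most $9K$.*

*Proof.* Fix $v$ and $k\ge1$, and let $C$ be the stage $k$ cell of $v$. We have $|U(v)|>\nu(C)/2$. If $C$ is not full for a demand, more than half of $U(v)$ lies outside its zone $Z_{k-1}$. By Lemma 4.2(b) and double counting, at most $2\beta_k$ demands have $v\in Z_k$ while $C$ is not full.

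Using Lemma 4.2(a) for $k=0$, we find for each $k$ that the average of $P^kV_k$ over $\mathcal D$ is at most
$$\frac{2P^k\beta_k|G|}{|\mathcal D|}=\frac{2(K+1)P^{h+1}}{\gamma}=2(K+1)P^{K-1}.$$
By Markov's inequality, the fraction of demands that are not good is at most $2(K+1)^2/P$. This is at most $1/2$ when $c$ is large, since $P\ge\Gamma^{1/h}$.

A good demand has $V_K=0$, which gives (a). Terminal cells of stage $k$ lie in open cells of stage $k-1$, and $V_{k-1}\le\Lambda_k$. This gives (b).

Within a slice $S$, labels are distinct powers of two. So the labels of its full cells sum to at most $8|Z_{k-1}\cap S|$. The labels of all terminal cells of stage $k$ therefore sum to at most $8\Lambda_k$. There are at most $M_k$ such cells, so each stage contributes at most 9 in (c). ∎

## 5. THE SHARED CUT

### 5.1 The Pointer

Fix a good demand and values of all precisions. Call $v\in Z\cap C$ *short in $C$* if $\ell(v)\le Y_C/\gamma_C$.

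A *pointer* starts at $x_0=\Delta'+K+1$ and visits the terminal cells in tree order. At a cell $C$, it moves from $x$ to the largest $x'\in\{x\}\cup f(Z)$ such that

* $x\le x'\le x+Y_C$, and
* the intervals $J(v)$ of the vertices short in $C$ cover $(x,x']$.

The demand *escapes* if the final position exceeds $\Delta_j$.

**Lemma 5.1.** *A good demand that does not escape is disconnected by the round.*

*Proof.* Suppose an $s$-$t$ path $\pi$ survives. Since $f(s)\le1$ and $f(t)>\Delta_j$, the part $\pi'$ of $\pi$ after its last vertex with $f<x_0$ is nonempty.

Let $v\in\pi'$. The prefix of $\pi$ up to $v$ survives step 2, so $(s,v)$ is not a class $j-1$ demand of $G_1$. But $d_{G_1}(s,v)\ge f(v)>\Delta'$. Hence more than $\lambda$ ancestors $a$ of $v$ in $G_1$ have $d_{G_1}(s,a)\le\Delta'$. All of them belong to $A(v)$, so $v\in Z$.

Thus $\pi'$ lies in the terminal cells, and it visits them in order. We claim that after each cell, the pointer is at least $f(v)$ for every $v\in\pi'$ seen so far.

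Let the pointer arrive at $C$ in position $x$, and let $u$ be the first vertex of $\pi'$ in $C$, if there is one. The predecessor of $u$ on $\pi$ has $f\le x$, so $f(u)-\ell(u)\le x$. Let $v\in\pi'\cap C$ have $f(v)>x$.

The subpath from $u$ to $v$ lies in $C$ and survives step 4. So its vertices are short in $C$, and $d_G(u,v)<Y_C$. By (L1), $f(v)<x+Y_C$. By (L2), the intervals of this subpath cover $(x,f(v)]$. This proves the claim. Applied to $t$, it shows that the demand escapes. ∎

The next theorem is proved in Section 6.

**Theorem 5.2 (Cascade Theorem).** *Take a finite ordered tree whose internal nodes have one or two children and carry independent multipliers with law (1). Each leaf $C$ has a weight $\omega_C$ as above, a positive step function $q_C$ on $\mathbb R$, and a random map $F_C:\mathbb R\to\mathbb R$. Given the multipliers, suppose the maps are independent, the law of $F_C$ depends only on $\omega_C$, and*
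$$\Pr[F_C(x)>y\mid\omega_C]\le\exp\Big(-\omega_C\int_x^yq_C^{-2}\Big)\qquad(x\le y).\tag{3}$$
*Let $F$ apply the maps in leaf order, and let $q=\sum_Cq_C$. Then*
$$\Pr[F(x)>y]\le\exp\Big(-\int_x^yq^{-2}\Big)\qquad(x\le y).$$

**Lemma 5.3.** *Under the cascade, a good demand escapes with probability at most $1/4$.*

*Proof.* If there are no terminal cells, the pointer does not move. Otherwise use the subtree whose leaves are the terminal cells. Let $\rho_C$ be the sum of $\delta$ over the terminal cells before $C$.

If the rule for $C$ moves $x+\rho_C$ to $x'$, define $F_C(x)=x'-\rho_C-\delta(C)$. For $C$ of stage $k$, define
$$q_C(z)=\varepsilon+\sum_{v\in Z\cap C}\frac{\mathbf 1[z+\rho_C\in J(v)]}{\Lambda_k\,\ell(v)},$$
where $\varepsilon>0$ is small.

To check (3), suppose $F_C(x)>y\ge x$. Then $Y_C>\delta(C)$, so minimality in (2) gives $\omega_Cp_C(Y_C)<\eta_C$. Also $y-x\le Y_C$, and short vertices cover $(x+\rho_C,y+\rho_C]$. Hence $q_C\ge\gamma_C/(\Lambda_kY_C)$ on $(x,y]$, and
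$$\omega_C\int_x^yq_C^{-2}\le\omega_C\,p_C(Y_C)<\eta_C .$$
As $\Pr[\eta_C>a]\le e^{-a}$ for $a\geq 0$, this proves (3).

By Lemma 4.4(c), escape implies
$$F(x_0)>\Delta_j-9K=x_0+K+1.$$
On the interval $I=[x_0,x_0+K+1]$, Lemma 4.4(b) gives $\int_Iq\le K+1$ for small $\varepsilon$. By convexity, $\int_Iq^{-2}\ge K+1$. Theorem 5.2 bounds the escape probability by $e^{-(K+1)}$. ∎

### 5.2 The Cost of the Cascade

By induction, step 4 costs at most $2\Gamma\Phi$, where
$$\Phi=\sum_C\gamma_C|C|/Y_C$$
and the sum is over all cells of positive stage.

**Lemma 5.4.** $\mathbb E\,\Phi=\tilde O(\gamma|G|)$.

*Proof.* Put $\theta=7/64$, $\ \sigma=0.9374$ and $\psi=\sigma+\theta-1=0.046775$. Since $10^\theta<1.2865$,
$$\mathbb E\,\xi^\theta=\frac{0.9}{1-10^{\theta-1}}<1.0329<2^\psi .$$
Fix a stage $k$ cell and drop the indices. Then $\mathbb E\,\omega^\theta\le M^\psi$.

We have $Y\ge\delta$, and (2) gives $Y^{-3}\le8\omega\Lambda^2/(\eta\gamma_C^2)$. Thus
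$$\frac1Y\le\delta^{3\theta-1}\Big(\frac{8\omega\Lambda^2}{\eta\gamma_C^2}\Big)^{\theta}.$$
Put $x=\kappa(1-2\theta)$ and $y=1-3\theta$. Then $0<x<y$ and $x+2\theta=22/47<\sigma/2$. Taking expectations,
$$\mathbb E[\gamma_C/Y]=O(T),\qquad\text{where } T=\nu^x\delta^{-y}\Lambda^{2\theta}M^\psi .$$

*Case 1: $\Lambda\ge M$.* The definition of $\delta$ gives $\delta^{-y}\le(\Lambda/\nu)^xM^{y-x}$. Hence
$$T\le(\Lambda/M)^{22/47}M^\sigma\le(\Lambda M)^{\sigma/2}.$$

*Case 2: $\Lambda<M$.* Use $\delta^{-y}\le(\Lambda/\nu)^y$ and $\nu\ge1$. Hence
$$T\le\Lambda^\sigma(M/\Lambda)^\psi\le(\Lambda M)^{\sigma/2}.$$

Finally, $\Lambda M=\tilde O(P^{K+1})$ and $(K+1)\sigma/2=32002\cdot0.9374<29999$. So $T=\tilde O(\gamma)$. Each vertex lies in $K$ cells of positive stage, and the lemma follows. ∎

### 5.3 Removing the Randomness

**Lemma 5.5.** *In deterministic polynomial time, one can choose precisions for which $\Phi\le2\,\mathbb E\Phi$ and at most half of the good demands escape.*

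*Proof.* We may assume $G_2$ is nonempty. The zones, terminal cells and good demands can be computed before any precision is chosen. Let
$$\Psi=\frac{\Phi}{4\,\mathbb E\Phi}+(\text{fraction of good demands that escape}).$$
By Lemma 5.3, $\mathbb E\Psi\le1/2$. Any outcome with $\Psi\le1/2$ suffices. We fix the multipliers, and then the precisions, one at a time, never increasing the conditional expectation of $\Psi$. It remains to compute these expectations.

All of $\nu(C),\gamma_C,\Lambda_k,M_k$ lie between 1 and $n^{O(1)}$. So there is a power of ten $\Omega=n^{O(1)}$ such that $\omega_C\ge\Omega$ forces $Y_C=\delta(C)$. We may therefore cap all multipliers and weights at $\Omega$. Each multiplier, weight and precision then has $O(\log n)$ possible values. The probabilities are rationals whose denominators have no prime factors except 2 and 5.

The conditional expectation of $\Phi$ is obtained by propagating the distribution of the weight down the tree.

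For a good demand, the pointer has at most $n+1$ positions. Given a node and the weight entering it, the motion of the pointer across its subtree is a stochastic matrix on these positions. At a terminal cell, compute this matrix by enumerating the precisions. At an internal node, multiply the children's matrices for each value of the multiplier, and average. Variables already fixed are simply given their chosen values.

This computes the conditional escape probability exactly. The entries have polynomial bit length, because each node contributes only $O(\log n)$ bits to their denominators. ∎

### 5.4 Cost Analysis

*Proof of Theorem 3.2.* If $N\le\Gamma$, every path has at most $N$ vertices. The set returned is then an $r$-cut of cost at most $N|H|/r$.

Suppose $N>\Gamma$. The claimed bound is invariant under scaling of lengths, so take $r=\Delta_h+1$. Deleting the vertices longer than 1 costs at most $|H|$ and does not decrease distances. Every recursive call to *Cut* has reach at most $P^{h-1}$. For large $c$, this is at most $N^{1-1/(2h)}$, so the induction applies.

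By Lemmas 4.4, 5.1 and 5.5, each round disconnects at least a quarter of $\mathcal D$. So *Class*$(G,j)$ ends after $O(\log n)$ rounds, with all its demands disconnected. For $j=h$, this makes the output an $r$-cut.

Consider the cost of a round.

* In step 1, each greedy choice splits at least an $m/|\mathcal D|$ fraction of the remaining popular pairs. So $O((|\mathcal D|/m)\log n)$ demands are chosen, and none if $m\ge|\mathcal D|$. Their level cuts cost $O(\gamma|G|\log n)$.
* Step 3 costs at most $\Gamma P^{(h-1)\kappa}|G|$.
* Step 4 costs $\tilde O(\Gamma\gamma|G|)$, by Lemmas 5.4 and 5.5.

Note that $\gamma\le P^{(h-1)\kappa}$. If $c_j$ is the largest cost of *Class*$(G,j)$ over subgraphs $G$, then $c_0=0$ and
$$c_j\le O(\log n)\Big(c_{j-1}+\tilde O\big(\Gamma P^{(h-1)\kappa}|H|\big)\Big).$$
Since $h$ is constant and $P^h\le2^hN$, we get
$$c_h\le\tilde O(P^{-\kappa})\,\Gamma N^\kappa|H| .$$
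The hidden factor does not depend on $c$, whereas $P^\kappa\ge\Gamma^{\kappa/h}$. For a large enough constant $c$, therefore, $|H|+c_h\le\Gamma N^\kappa|H|/r$.

For the running time, the calls to *Cut* made directly from a call on $H$ have $\tilde O(|H|)$ vertices in total. The recursion has depth $O(\log\log n)$. So there are $n^{1+o(1)}$ nonempty calls, each doing polynomial work. ∎

## 6. PROOF OF THE CASCADE THEOREM

We prove a stronger statement by induction on the tree. For any node, let $\omega$ be the product of the multipliers strictly above it. Define $F$ and $q$ from the leaves below it. Then
$$\Pr[F(x)>y\mid\omega]\le e^{-u},\qquad u=\omega\int_x^yq^{-2}.$$
At a leaf this is (3). At a node with one child it follows from $\xi\ge1$.

Suppose there are two children, with maps $F_1,F_2$ and functions $q_1,q_2$. Condition on the multiplier $\xi$ of the node. For $z\in[x,y]$, put
$$\alpha(z)=\omega\xi\int_x^zq_1^{-2},\qquad\beta(z)=\omega\xi\int_z^yq_2^{-2}.$$
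Let $E_1,E_2$ be independent exponential variables of mean 1. Let $\zeta$ be the largest $z\in[x,y]$ with $\alpha(z)\le E_1$.

By induction, $\min\{F_1(x),y\}$ is stochastically dominated by $\zeta$. Also $\Pr[F_2(z)>y]\le e^{-\beta(z)}$, where $\beta$ is extended by constants outside $[x,y]$. This bound is nondecreasing in $z$. Since $F_1$ and $F_2$ are independent,
$$\Pr[F(x)>y\mid\omega,\xi]\le\mathbb E\,e^{-\beta(\zeta)}\le\Pr[\exists z:\ E_1\ge\alpha(z),\ E_2\ge\beta(z)].$$

Reparametrize by $\omega\xi\,q^{-2}dz$. The parameter interval now has length $\xi u$. The slopes of $\alpha$ and $-\beta$ become $a=(q/q_1)^2$ and $b=(q/q_2)^2$, so $a^{-1/2}+b^{-1/2}=1$.

By Lemma 6.1 below, the last probability is at most $(10e^{-\xi u}-e^{-10\xi u})/9$. Averaging over (1) gives a telescoping sum:
$$\sum_{i\ge0}\Big(10^{-i}e^{-10^iu}-10^{-i-1}e^{-10^{i+1}u}\Big)=e^{-u}.\qquad∎$$

### 6.1 A Problem in the Plane

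**Lemma 6.1.** *Let $a,b$ be positive step functions on $[0,u]$ with $a^{-1/2}+b^{-1/2}=1$. Put $\alpha(z)=\int_0^za$ and $\beta(z)=\int_z^ub$. For independent exponential variables $E_1,E_2$ of mean 1,*
$$\Pr[\exists z:\ E_1\ge\alpha(z),\ E_2\ge\beta(z)]\le\frac{10e^{-u}-e^{-10u}}9 .$$

*Proof.* The polygonal curve $(\alpha(z),\beta(z))$ runs rightward and downward from the vertical axis to the horizontal axis. Extend it to infinity along both axes, giving these two rays parameter length zero. Since $a,b\ge1$, the parameter length of any piece is at most its width, and at most its height.

The event in question is that $(E_1,E_2)$ lies in the region $W$ on or above the curve.

**Area under a piece.** We claim that a bounded piece of parameter length $v$ has area at least $5v^2$ below it, within its bounding box. Assume $v>0$. If the piece starts at abscissa $\alpha_0$, this area is
$$\mathcal A=\int(\alpha-\alpha_0)\,b\,dz .$$
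For any $t\in[0,1]$, Hölder's inequality gives
$$t^3b+(1-t)^3a\ \ge\ (b^{-1/2}+a^{-1/2})^{-2}=1 .$$
Take $t=\min\{1,((\alpha-\alpha_0)/10v)^{1/3}\}$ and integrate along the piece. Since $\int_0^1(1-s^{1/3})^3ds=1/20$, we obtain $v\le\mathcal A/(10v)+v/2$. This proves the claim.

**Area inside a triangle.** Let $g(R)$ be the area of $W$ in the triangle $x_1,x_2\ge0$, $\ x_1+x_2<R$. The curve enters the half-plane $x_1+x_2<R$ in finitely many arcs. If there are none, then $g(R)=0$.

Otherwise, let arc $i$ have parameter length $v_i$ and width $d_i$. Both its ends lie on the hypotenuse, so its height is also $d_i$. Every point of $W$ in the triangle lies above one of these arcs, within its bounding box. We use the identity
$$\tfrac12d^2-5v^2=\tfrac59(d-v)^2-\tfrac1{18}(d-10v)^2.\tag{4}$$
Together with the claim, it gives
$$g(R)\le\sum_i\big(\tfrac12d_i^2-5v_i^2\big)\le\tfrac59\sum_i(d_i-v_i)^2 .$$

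Let the last arc end at abscissa $\alpha^*$. The parts of the curve before this point and outside the arcs have total width $\alpha^*-\sum d_i$. The part after it has height $R-\alpha^*$. Therefore $u\le\sum v_i+R-\sum d_i$. As $d_i\ge v_i$ for every $i$, we conclude that
$$g(R)\le\tfrac59(R-u)_+^2,\qquad\text{where }s_+=\max\{s,0\}.$$

At $R=10u$, this leaves area at least $5u^2$ in the triangle outside $W$. The same area lies outside $W$ in every larger triangle. So $g(R)\le R^2/2-5u^2$ for $R\ge10u$. By (4), for all $R\ge0$,
$$g(R)\le\tfrac59(R-u)_+^2-\tfrac1{18}(R-10u)_+^2 .$$

**Integration.** The density of $(E_1,E_2)$ is $e^{-x_1-x_2}=\int_{x_1+x_2}^\infty e^{-R}dR$. Hence
$$\Pr[(E_1,E_2)\in W]=\int_0^\infty e^{-R}g(R)\,dR\le\tfrac{10}9e^{-u}-\tfrac19e^{-10u}.\qquad∎$$

## 7. APPLICATION TO DIRECTED SPARSEST CUT

In *directed sparsest cut*, pair $i$ has a positive demand $D_i$. We minimize the weight of an edge set divided by the total demand that it separates. The following argument is the reduction of [1, Section 7].

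**Corollary 7.1.** *Directed sparsest cut on $n$ vertices has a deterministic polynomial-time $\tilde O(n^{15/47})$-approximation.*

*Proof.* Merge repeated pairs, so that there are at most $n^2$. Try each candidate $D$ for the largest demand separated by an optimal solution. Discard the demands outside $[D/n^2,D]$. For the correct $D$, this at most doubles the optimum.

Minimize $\sum w_el_e$ subject to $l\ge0$, $\ \sum D_i\delta_i=1$ and $0\le\delta_i\le\operatorname{dist}_l(s_i,t_i)$. This LP is a relaxation; let its value be $L$. Sort the pairs by decreasing $\delta_i$, and put $T_i=D_1+\dots+D_i$.

Since $\sum_iD_i/T_i=O(\log n)$, some $i$ has $\delta_iT_i=\Omega(1/\log n)$. The lengths $l/\delta_i$ are feasible for multicut on the first $i$ pairs. Theorem 3.3 separates these pairs with weight $\tilde O(n^{15/47})L/\delta_i$. The resulting sparsity is $\tilde O(n^{15/47})L$. Return the best cut over all $D$. ∎
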